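# Sharp Size Bounds for Adaptive Subdivision Approximations of the Copositive Cone at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inner approximations of the cone of $n\times n$ copositive matrices obtained by subdividing the unit simplex and imposing Pólya inequalities on each piece. The subdivision and the degrees may depend on the instance. This class contains both the uniform hierarchy of de Klerk and Pasechnik and the adaptive approximations of Bundfuss and Dür. For standard quadratic optimization at a fixed relative accuracy $\epsilon\in(0,1)$, we determine its worst-case size up to a factor that depends only on $\epsilon$. With $d=\lceil 1/\epsilon\rceil$, the number of inequalities needed is $\Theta(n^{d+1})$, so the uniform hierarchy is optimal in the class. For the approximations of Bundfuss and Dür, the best subdivision has in the worst case $\Theta(n^{\sigma})$ vertices and $\Theta(n^{2\sigma})$ edges, where $\sigma=\lfloor d/2\rfloor+1$. If the subdivision must be built by splitting edges, then $\Theta(n^d)$ splits are needed, and a greedy rule attains this order. The main tool is a construction of graphs with no clique of size $d+1$ in which every large family of disjoint sets of a common size at most $d/2$ contains two completely joined sets.

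**Key words:** Copositive cone, simplicial partition, adaptive approximation, standard quadratic optimization, stable sets.

**AMS Subject Classifications:** 90C20, 90C26, 90C60, 05C55, 05C69.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices. Let $e$ be the all-ones vector, $E=ee^T$, and $\Delta_n=\{x\in\mathbb R^n_+:e^Tx=1\}$. The copositive cone is
$$\mathcal C:=\{X\in\mathcal S: x^TXx\ge0\text{ for all }x\in\Delta_n\}.$$
We write $\mathcal S^+$ and $\mathcal N$ for the positive semidefinite and the entrywise nonnegative symmetric matrices of any order. The usual benchmark for approximations of $\mathcal C$ is the standard quadratic optimization problem
$$\mu^*:=\min_{x\in\Delta_n}x^TQx=\max\{y:Q-yE\in\mathcal C\}.\tag{1}$$
Replacing $\mathcal C$ by a smaller cone gives a lower bound $y\le\mu^*$. We say that this bound *has accuracy* $\epsilon$ if
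$$\mu^*-y\le\epsilon\Big(\max_iQ_{ii}-\mu^*\Big).\tag{2}$$

There are two standard ways to construct polyhedral subcones of $\mathcal C$. The first is uniform, in that it ignores $Q$. With $\Theta(n,r):=\{z\in\mathbb N^n:e^Tz=r+2\}$, de Klerk and Pasechnik [9] derived from Pólya's theorem the cones
$$\mathcal I^r:=\{X\in\mathcal S:z^TXz-z^T\operatorname{diag}(X)\ge0\text{ for all }z\in\Theta(n,r)\}.\tag{3}$$
They satisfy $\mathcal N=\mathcal I^0\subseteq\mathcal I^1\subseteq\dots\subseteq\mathcal C$, and $\mathcal I^r$ has $\binom{n+r+1}{r+2}$ defining inequalities. Bomze and de Klerk [4] proved that the resulting bound $\mu_l^r$ has accuracy $1/(r+1)$. Yıldırım [20] obtained the same estimate for the gap between $\mu_l^r$ and an upper bound from a rational grid, and showed that it is tight.

The second way, due to Bundfuss and Dür [7], is adaptive. One triangulates $\Delta_n$ and requires $u^TXv\ge0$ for all vertices $u,v$ of a common simplex. The triangulation is refined where the instance calls for it. Sponsel, Bundfuss, and Dür [19] and Ahmadi, Dash, Hua, and Stellato [2] use a semidefinite test on each simplex.

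Yıldırım [20] regards the adaptive approach as the more effective one, and proposes to adapt the uniform hierarchy by generating only violated inequalities. This raises two questions. Can an adaptive scheme match the dimension-free accuracy of (3) with polynomial size? Can a scheme that knows $Q$ reach that accuracy with a smaller power of $n$?

We show that the first answer is yes and that, in the worst case, the second is no. We allow any cover of $\Delta_n$ by polytopes contained in it, with any level of (3) on each polytope, all chosen with full knowledge of $Q$. For fixed $r$, we prove that guaranteeing any fixed accuracy better than $1/(r+1)$ requires $\Omega(n^{r+3})$ inequalities. Up to a constant factor, this is the size of $\mathcal I^{r+1}$.

Table 1 lists the sharp bounds. Each entry is the cost of the best approximation for the worst matrix $Q$.

| Class of approximations | Quantity counted | Worst-case order |
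|---|---|---|
| Any cover, any level of (3) on each piece | inequalities | $n^{d+1}$ |
| Any cover, the test of [7] or the test $\mathcal S^++\mathcal N$ | vertices | $n^{\sigma}$ |
| Any cover, the test of [7] or the test $\mathcal S^++\mathcal N$ | vertices and edges | $n^{2\sigma}$ |
| Edge splitting, the test of [7] | splits | $n^{d}$ |

Table 1: The cost of a fixed accuracy $\epsilon\in(0,1)$ as $n\to\infty$, where $d=\lceil1/\epsilon\rceil$ and $\sigma=\lfloor d/2\rfloor+1$.

Section 2 defines the approximations and proves the upper bounds. Section 3 constructs the graphs behind the lower bounds. Section 4 proves the lower bounds and then treats general disjunctions and forms of higher degree. Section 5 contains final remarks.

## 2 Adaptive Approximations of the Copositive Cone

A *cell* is a finite subset of $\Delta_n$, and its elements are called *vertices*. A *cover* $\mathcal P$ is a finite family of cells whose convex hulls have union $\Delta_n$. The hulls may overlap. An *edge* is a pair of distinct vertices in a common cell. A cover is a *triangulation* if its cells are the vertex sets of $(n-1)$-simplices that meet in common faces.

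For $q\ge2$ and $u_1,\dots,u_q\in\Delta_n$, define
$$\beta_X(u_1,\dots,u_q):=\frac1{q(q-1)}\sum_{i\ne j}u_i^TXu_j.\tag{4}$$
Assign a degree $q(\Sigma)\ge2$ to each cell $\Sigma\in\mathcal P$, and let
$$\mathcal I(\mathcal P,q):=\{X\in\mathcal S:\beta_X(u_1,\dots,u_{q(\Sigma)})\ge0\text{ for all }\Sigma\in\mathcal P\text{ and }u_1,\dots,u_{q(\Sigma)}\in\Sigma\}.\tag{5}$$
Vertices may be repeated in (5). The *size* of this approximation is the number of distinct inequalities in (5). An inequality shared by several cells is counted once.

Let $V_\Sigma$ be the matrix whose columns are the vertices of $\Sigma$. The inequalities for $\Sigma$ state that $V_\Sigma^TXV_\Sigma$ lies in the cone $\mathcal I^{q(\Sigma)-2}$ of order $|\Sigma|$. Hence $\mathcal I(\mathcal P,q)\subseteq\mathcal C$. The single cell $\{e_1,\dots,e_n\}$ with degree $r+2$ gives $\mathcal I^r$. A triangulation with $q\equiv2$ gives the cone of [7], which has one inequality for each vertex and each edge.

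Since $\beta_E\equiv1$, the lower bound
$$\mu_l(\mathcal P,q):=\max\{y:Q-yE\in\mathcal I(\mathcal P,q)\}$$
is the least value of $\beta_Q$ on the tuples in (5). We also consider the stronger test of [2, 19]. A matrix $X$ *passes the semidefinite test on* $\mathcal P$ if
$$V_\Sigma^TXV_\Sigma\in\mathcal S^++\mathcal N\quad\text{for all }\Sigma\in\mathcal P.\tag{6}$$
Every member of $\mathcal I(\mathcal P,2)$ passes this test.

We first show that a suitable triangulation of a coarse grid does as well as the uniform approximation on a finer grid.

**Theorem 2.1** *Let $Q\in\mathcal S$ and let $s\ge1$ be an integer. There is a triangulation $\mathcal T$ with vertices in $\mathcal A:=\{u\in\Delta_n:su\in\mathbb N^n\}$ such that, for every constant degree $q\ge2$,*
$$\mu_l(\mathcal T,q)\ge\mu_l^{qs-2},$$
*and the size of $\mathcal I(\mathcal T,q)$ is at most $|\Theta(n,qs-2)|$.*

*Proof.* Project the lower faces of $\operatorname{conv}\{(u,u^TQu):u\in\mathcal A\}$ onto $\Delta_n$. Refine this regular subdivision to a triangulation $\mathcal T$ without adding vertices (see [10]). For each cell, some affine function is at most $u^TQu$ on $\mathcal A$ and equals it on the cell.

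Let $u_1,\dots,u_q$ lie in one cell, and let $w_1,\dots,w_q\in\mathcal A$ have the same sum. The affine function shows that $\sum_iu_i^TQu_i\le\sum_iw_i^TQw_i$. Since $\sum_{i,j}u_i^TQu_j=\sum_{i,j}w_i^TQw_j$, we obtain
$$\beta_Q(u_1,\dots,u_q)\ge\beta_Q(w_1,\dots,w_q).\tag{7}$$
Write $z:=s\sum_iu_i\in\Theta(n,qs-2)$ as a sum of $qs$ unit vectors. Divide these uniformly at random into $q$ groups of size $s$, and let $w_i$ be the mean of the $i$th group. Taking expectations in (7) gives
$$\beta_Q(u_1,\dots,u_q)\ge\frac{z^TQz-z^T\operatorname{diag}(Q)}{qs(qs-1)}\ge\mu_l^{qs-2}.$$
Barycentric coordinates in a triangulation are unique, so $z$ determines the multiset $\{u_1,\dots,u_q\}$. This proves the bound on the size. $\square$

In [7], triangulations are built by splitting edges, starting from the cell $\{e_1,\dots,e_n\}$. To *split* the edge $\{u,v\}$ at a point $w$ strictly between $u$ and $v$, replace each cell $\Sigma\supseteq\{u,v\}$ by $(\Sigma\setminus\{u\})\cup\{w\}$ and $(\Sigma\setminus\{v\})\cup\{w\}$. The result is again a triangulation, and $\mu_l(\mathcal T,2)$ does not decrease.

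The following *mediant rule* gives each vertex $u$ a label $z(u)\in\mathbb N^n$ proportional to $u$, starting with $z(e_i)=e_i$.

1. Choose $u,v$ in a common cell so as to minimize $u^TQv$.
2. If $u=v$, stop. In this case $\mu_l(\mathcal T,2)=\mu^*$.
3. Otherwise, split $\{u,v\}$ at the point $w\in\Delta_n$ with label $z(w):=z(u)+z(v)$, and repeat.

The rule makes no reference to a level $r$. It nevertheless catches up with every level of (3), and until then it creates only points whose inequalities in (3) are violated.

**Theorem 2.2** *Let $Q\in\mathcal S$ and $r\ge0$. Let $N_r$ be the number of vectors in $\Theta(n,0)\cup\dots\cup\Theta(n,r-1)$ whose inequality in (3) is violated by $Q-\mu_l^rE$. The mediant rule reaches $\mu_l(\mathcal T,2)\ge\mu_l^r$ after at most*
$$N_r\le\binom{n+r+1}{r+1}$$
*splits. For fixed $r$, this takes a number of arithmetic operations that is polynomial in $n$.*

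*Proof.* Put $M:=Q-\mu_l^rE\in\mathcal I^r$ and $\phi(z):=z^TMz-z^T\operatorname{diag}(M)$. Then
$$\phi(e_i)=0,\qquad\phi(z+z')=\phi(z)+\phi(z')+2z^TMz'.$$
While $\mu_l(\mathcal T,2)<\mu_l^r$, the chosen pair satisfies $z(u)^TMz(v)<0$, and $u\ne v$ because $M$ is copositive. By induction, every new label $z$ has $\phi(z)<0$. Since $M\in\mathcal I^{r'}$ for all $r'\ge r$, it follows that $2\le e^Tz\le r+1$. Each split creates a new vertex, so the labels are distinct. This proves the bound on the number of splits.

It suffices to store the graph of edges. We claim that every clique of this graph lies in a cell, which is true at the start. If the claim holds before a split, then the split deletes $\{u,v\}$ and joins $w$ to $u$, $v$, and their common neighbors. A clique of the new graph misses $u$ or $v$. If it avoids $w$, it is an old clique. If it contains $w$, then replacing $w$ by $u$ and $v$ gives an old clique. In both cases it lies in a new cell. Hence each step takes a number of operations that is polynomial in the number of vertices. $\square$

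## 3 Graphs with Unavoidable Complete Joins

We use the graphs of Alon [3]. For each $m=2^{3j}$ with $j>1$ not divisible by 3, there is a triangle-free $D$-regular graph on $m$ vertices with $D=\Theta(m^{2/3})$, all of whose eigenvalues except the largest have absolute value at most $\lambda=O(m^{1/3})$. We call these *Alon graphs*, and we use the same letter for such a graph and its vertex set.

**Lemma 3.1** *Let $Y$ be a sufficiently large Alon graph. Let $A_1,\dots,A_5\subseteq Y$, not necessarily disjoint, each have at least $|Y|^{0.9}$ elements. Then there are $a_i\in A_i$ such that $a_1a_2,\dots,a_4a_5,a_5a_1$ are edges.*

*Proof.* Let $m=|Y|$. For nonempty $B\subseteq Y$, let $\deg_B(v)$ be the number of neighbors of $v$ in $B$. The eigenvalue bound gives
$$\sum_v\big(\deg_B(v)-D|B|/m\big)^2\le\lambda^2|B|.$$
Hence all but $O(m^{4/3}/|B|)$ vertices satisfy $\deg_B(v)\ge D|B|/(2m)$.

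We can therefore choose $a_1\in A_1$ whose neighborhoods $B_2$ in $A_2$ and $B_5$ in $A_5$ have size $\Omega(m^{0.56})$. All but $O(m^{0.78})$ vertices have neighbors in both $B_2$ and $B_5$. The vertices with this property in $A_3$ and in $A_4$ form two sets of size at least $m^{0.9}/2$. By the same estimate, an edge joins these two sets. $\square$

The next fact is a known consequence of Gallai's theorem on edge colorings (see [13]). We include its short proof.

**Lemma 3.2** *Color the edges of a complete graph on at least two vertices so that no triangle has three different colors. Then the edges of some color form a connected spanning subgraph.*

*Proof.* Take a connected monochromatic subgraph, say red, with a largest vertex set $R$. Suppose that $w\notin R$. No edge from $w$ to $R$ is red. Thus $wa$ and $wb$ have the same color whenever $ab$ is a red edge in $R$. By connectivity, all edges from $w$ to $R$ have the same color, which contradicts the choice of $R$. $\square$

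Two vertex sets are *completely joined* if every vertex of one is adjacent to every vertex of the other. We write $\omega(H)$ for the clique number of a graph $H$.

**Theorem 3.1** *Let $d,h\ge2$ be integers and let $0<\eta\le1$. There is a graph $\Gamma$ on a finite set $\Omega$, with $\eta|\Omega|>d$ and $\omega(\Gamma)\le d$, that has the following property.*

*Let $H$ be a complete or triangle-free graph on at most $h$ vertices, and let $s\ge1$ satisfy $s\,\omega(H)\le d$. Every family $\mathcal U$ of at least $\eta|\Omega|$ pairwise disjoint $s$-subsets of $\Omega$ contains distinct sets $U_i$, $i\in V(H)$, such that $U_i$ and $U_j$ are completely joined in $\Gamma$ whenever $ij$ is an edge of $H$.*

The vertices of $\Gamma$ will be long strings. Each coordinate rules out one way of forming a large clique, and it imposes at most two conditions on the sets $U_i$. Its alphabet is so large that these conditions can be met whatever the earlier coordinates are.

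*Proof.* **Construction.** Put
$$K:=d\binom{d+1}2+1,\qquad\eta':=\frac{\eta}{(K+1)^{d^2}}.$$
Choose a finite set $\Omega_0$ with $|\Omega_0|\ge2hd/\eta'$, and let $\eta_0:=\eta'/(2|\Omega_0|^d)$. We define $\Omega_1,\dots,\Omega_K$ in $K$ stages.

Suppose that $\Omega_{k-1}$ has been defined. A *test of stage $k$* is a triangle on three distinct elements of $\Omega_{k-1}$ whose sides carry three distinct labels. The label of a side $ab$ must be a set $W$ with
$$\{a,b\}\subseteq W\subseteq\Omega_{k-1},\qquad|W|\le d.\tag{8}$$
Number all these tests consecutively, continuing the numbering of the earlier stages. For each test $\tau$ in turn, choose an Alon graph $Y_\tau$ to which Lemma 3.1 applies, and define $\eta_\tau$, so that
$$|Y_\tau|^{-0.1}\le\frac{\eta_{\tau-1}}2,\qquad\eta_\tau:=\frac{\eta_{\tau-1}}{2|Y_\tau|^d}.\tag{9}$$
Let $\Omega_k:=\Omega_{k-1}\times\prod_\tau Y_\tau$, where the product runs over the tests of stage $k$.

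Finally, let $\Omega:=\Omega_K$, so that $\eta|\Omega|>d$. For $y\in\Omega$, write $y|_k$ for its projection onto $\Omega_k$ and $y_\tau$ for its coordinate in $Y_\tau$.

We say that $y,z\in\Omega$ *pass stage $k$* if $a:=y|_{k-1}$ and $b:=z|_{k-1}$ are distinct and some set $W$ as in (8), called a *witness*, has this property:
$$y_\tau z_\tau\text{ is an edge of }Y_\tau\text{ for every test }\tau\text{ of stage }k\text{ that has the side }ab\text{ with label }W.$$
Two elements are adjacent in $\Gamma$ if they pass all but at most $d$ stages. There are no loops, since $K>d$.

**The clique number.** Suppose that $\Gamma$ has a clique of size $d+1$. By the choice of $K$, some stage $k$ is passed by all its pairs. The projections of its vertices onto $\Omega_{k-1}$ are distinct. Color each pair of projections by a witness.

A triangle with three different colors would be a test $\tau$ of stage $k$. The three corresponding $\tau$-coordinates would then form a triangle in $Y_\tau$, which is impossible. By Lemma 3.2, some color $W$ occurs at all $d+1$ projections. Thus $W$ contains them all, contrary to $|W|\le d$.

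**Preparing the family.** Let $H$, $s$, and $\mathcal U$ be as in the statement. Order each member of $\mathcal U$ arbitrarily, so that it becomes an $s$-tuple. For each pair of positions, record the least $k\in\{0,\dots,K\}$ at which the projections of the two entries onto $\Omega_k$ differ. There are at most $(K+1)^{d^2}$ possible records. Keep a subfamily of at least $\eta'|\Omega|$ tuples with the same record.

For each $k$, equality of projections onto $\Omega_k$ now defines the same partition of the positions for every tuple. Call stage $k$ *quiet* if the partitions for $k-1$ and $k$ coincide. The partitions can only become finer, so at most $s-1\le d$ stages are not quiet.

Next we choose subfamilies $\mathcal U_i$, $i\in V(H)$, of size at least $\eta_0|\Omega|$. We require that all tuples in $\mathcal U_i$ have the same projection onto $\Omega_0^s$, and that different subfamilies use disjoint subsets of $\Omega_0$. They can be chosen one at a time, as follows. Since the tuples are disjoint, a given element of $\Omega_0$ is used by at most $|\Omega|/|\Omega_0|$ of them. Avoiding the at most $hd$ elements already used therefore leaves at least $\eta'|\Omega|/2$ tuples. At least $\eta_0|\Omega|$ of these share a projection.

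**Fixing the coordinates.** We process the tests in order and shrink the subfamilies. After test $\tau$, we will have $|\mathcal U_i|\ge\eta_\tau|\Omega|$. Moreover, the tuples of $\mathcal U_i$ will agree, position by position, in the $\Omega_0$-coordinate and in the coordinates $1,\dots,\tau$.

Consider a test $\tau$ of stage $k$. The projections onto $\Omega_{k-1}$ are already fixed. Those of $\mathcal U_i$ form a set $P_i$ with at most $s$ elements, and the sets $P_i$ are pairwise disjoint. For an edge $ij$ of $H$, define
$$W_{ij}:=\begin{cases}\bigcup_lP_l&\text{if $H$ is complete},\\ P_i\cup P_j&\text{otherwise}.\end{cases}$$
Then $|W_{ij}|\le s\,\omega(H)\le d$. Call a side $ab$ of $\tau$ *demanded* if, for some edge $ij$ of $H$, we have $a\in P_i$ and $b\in P_j$ and the label of the side is $W_{ij}$.

If $H$ is complete, at most one side is demanded, because the labels are distinct. Otherwise $H$ is triangle-free. Suppose then that $ab$ and $bc$ are both demanded. The points $a$ and $c$ lie in different sets $P_i$, since the two labels would otherwise coincide. Hence $ac$ is not demanded, as this would give a triangle in $H$. In every case, the demanded sides form a path with at most two edges and with at most one point in each $P_i$.

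Partition each $\mathcal U_i$ according to the $\tau$-coordinates of all $s$ entries. There are at most $|Y_\tau|^d$ classes. Discard those with fewer than $\eta_\tau|\Omega|$ members. By (9), at least $\eta_{\tau-1}|\Omega|/2$ tuples remain.

If the path has a point $a\in P_i$, select a position of $\mathcal U_i$ whose projection is $a$. The entries in this position are distinct elements of $\Omega$. Each value of the $\tau$-coordinate therefore occurs there at most $|\Omega|/|Y_\tau|$ times. So the remaining tuples show at least $\eta_{\tau-1}|Y_\tau|/2\ge|Y_\tau|^{0.9}$ different values in this position.

By Lemma 3.1, with the unused sets taken to be $Y_\tau$, we can choose one such value for each point of the path so that every demanded side receives adjacent values. For each $i$ such that $P_i$ meets the path, replace $\mathcal U_i$ by a remaining class with the chosen value in the selected position. For every other $i$, take any remaining class. This completes the step.

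**Conclusion.** After the last test, each $\mathcal U_i$ is nonempty and all its coordinates are fixed. It thus consists of one tuple $U_i$, and these tuples are distinct.

Let $ij$ be an edge of $H$, let $y\in U_i$ and $z\in U_j$, and let stage $k$ be quiet. Put $a=y|_{k-1}$ and $b=z|_{k-1}$. If a test $\tau$ of this stage has the side $ab$ with label $W_{ij}$, then that side was demanded. Hence some $y'\in U_i$ and $z'\in U_j$ with projections $a$ and $b$ have adjacent $\tau$-coordinates. Since the stage is quiet, $y_\tau=y'_\tau$ and $z_\tau=z'_\tau$. So $W_{ij}$ is a witness. The pair $y,z$ passes every quiet stage and is therefore an edge of $\Gamma$. $\square$

## 4 Standard Quadratic Optimization

For a graph $G$ with adjacency matrix $A_G$ and stability number $\alpha(G)$, the theorem of Motzkin and Straus [17] states that
$$\min_{x\in\Delta_n}x^T(I+A_G)x=\frac1{\alpha(G)}.\tag{10}$$
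For these instances, $\mathcal I^0$ already gives the lower bound $0$ when $\alpha(G)\ge2$. Our main theorem shows that, for suitable graphs, any fixed positive bound is expensive for every cover.

**Theorem 4.1** *Let $d\ge2$ be an integer and let $0<\delta<1$. There is an integer $L=L(d,\delta)$ such that, for every $n\ge L$, some graph $G$ on $n$ vertices with $\alpha(G)=d$ has the following properties, where $Q:=I+A_G$ and $m:=\lfloor n/L\rfloor$.*

*(i) If $Q-\delta E\in\mathcal I(\mathcal P,q)$, for any cover and any degrees, then the size of $\mathcal I(\mathcal P,q)$ is at least $m^{d+1}$.*

*(ii) Let $\sigma:=\lfloor d/2\rfloor+1$. If $Q-\delta E$ passes the semidefinite test on $\mathcal P$, then $\mathcal P$ has at least $m^\sigma$ vertices, and at least $m^{2\sigma}$ vertices and edges together.*

*Proof.* Choose an Alon graph $H_0$ whose parameters satisfy $\lambda/D<\delta/2$. Let $Z$ be the multiple of $A_{H_0}+\lambda I$ whose entries sum to one. Then $Z\in\mathcal S^+\cap\mathcal N$, its trace is less than $\delta/2$, and its off-diagonal entries vanish outside the edges of $H_0$. Put
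$$\theta:=\frac\delta{8d},\qquad\eta:=\frac\theta{4d^2},\qquad h:=\max\{d,|H_0|\}.$$
Let $\Gamma$ and $\Omega$ be given by Theorem 3.1, and let $L:=|\Omega|$. Applying that theorem to the singletons and a complete graph on $d$ vertices shows that $\omega(\Gamma)=d$.

Partition $\{1,\dots,n\}$ into classes of size at least $m$, indexed by $\Omega$. Let two distinct indices be nonadjacent in $G$ exactly when their classes are adjacent in $\Gamma$. Then $\alpha(G)=d$. A *transversal* is a set that contains exactly one index from each class.

Each inequality in (5) has the form $\operatorname{trace}(BX)\ge0$ for a unique symmetric matrix $B$. The nonzero rows of $B$ are indexed by the union of the supports of the vertices involved. We call this union the *support* of the inequality. We will find an inequality with large support inside every transversal.

Fix a transversal $T$ and identify it with $\Omega$. Let $x$ be the uniform distribution on $T$. There is a cell $\Sigma$ such that
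$$x=\sum_{u\in\mathcal V}\nu_uu,\qquad\mathcal V\subseteq\Sigma,\quad\nu_u>0,\quad\sum_{u\in\mathcal V}\nu_u=1.\tag{11}$$
Every member of $\mathcal V$ is supported in $T$. Let $q:=q(\Sigma)$ in case (i) and $q:=2$ in case (ii).

If $q>d$, choose $d+1$ indices of $T$. Each lies in the support of a member of $\mathcal V$. Hence some inequality has a support of size at least $d+1$ contained in $T$.

Suppose now that $q\le d$, and let $t:=\lfloor d/q\rfloor+1$, so that $d+1\le qt\le2d$. We claim that
$$\text{the supports of some }u_1,\dots,u_q\in\mathcal V\text{ have a union of size at least }qt.\tag{12}$$
This is clear if one support has at least $2d$ elements, so assume otherwise.

Define the *core* of $u\in\mathcal V$ as the set of indices at which $u$ is at least $\theta$. The mass of $u$ outside its core is at most $2d\theta=\delta/4$. In particular, the core is nonempty. By (11), the vertices whose cores contain a given index have total weight at most $1/(\theta L)$.

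Take a maximal family of pairwise disjoint cores. Its union meets every core, so the union has at least $\theta L$ elements. The family therefore has at least $\theta L/(2d)$ members. At least $\eta L>d$ of them have a common size $s$. If $s\ge t$, any $q$ of these prove (12).

It remains to exclude $s<t$, that is, $qs\le d$. If the cores of $u,v\in\mathcal V$ are completely joined in $\Gamma$, then $Q$ vanishes between them. All entries of $Q$ lie in $[0,1]$, so
$$u^TQv\le\delta/2.\tag{13}$$

In case (i), Theorem 3.1 gives $u_1,\dots,u_q\in\mathcal V$ with pairwise completely joined cores. Then $\beta_Q(u_1,\dots,u_q)\le\delta/2$, which contradicts $Q-\delta E\in\mathcal I(\mathcal P,q)$.

In case (ii), apply Theorem 3.1 with $H=H_0$. It gives distinct vertices $u_i\in\mathcal V$ that satisfy (13) along every edge of $H_0$. Hence
$$\sum_{i,j}Z_{ij}\,u_i^T(Q-\delta E)u_j\le\operatorname{trace}(Z)+\frac\delta2-\delta<0.$$
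This contradicts (6), because $Z\in\mathcal S^+\cap\mathcal N$. The claim (12) follows.

Finally, a set with at least $k$ elements lies in at most a fraction $m^{-k}$ of all transversals. In case (i), every transversal contains the support of an inequality, of size at least $d+1$. So there are at least $m^{d+1}$ distinct inequalities.

In case (ii) we have $t=\sigma$. Every transversal contains the support of a vertex or an edge, of size at least $2\sigma$. It therefore also contains the support of a vertex, of size at least $\sigma$. The same count gives both bounds in (ii). $\square$

**Corollary 4.1** *Fix $\epsilon\in(0,1)$, and let $d=\lceil1/\epsilon\rceil$ and $\sigma=\lfloor d/2\rfloor+1$. The following hold in the worst case over $Q\in\mathcal S$, with constants that depend only on $\epsilon$.*

*(i) The least size of an approximation $\mathcal I(\mathcal P,q)$ that gives accuracy $\epsilon$ is $\Theta(n^{d+1})$. The uniform cone $\mathcal I^{d-1}$ attains this order.*

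*(ii) If $q\equiv2$, or if the semidefinite test is used, the least number of vertices is $\Theta(n^\sigma)$, and the least number of vertices and edges is $\Theta(n^{2\sigma})$.*

*Proof.* The cone $\mathcal I^{d-1}$ has size $O(n^{d+1})$ and gives accuracy $1/d\le\epsilon$. Since $2\sigma-2\ge d-1$, Theorem 2.1 with $s=\sigma$ and $q=2$ gives the upper bounds in (ii).

For a graph with $\alpha(G)=d$, relations (2) and (10) show that a bound of accuracy $\epsilon$ is at least
$$\delta:=\frac1d-\epsilon\Big(1-\frac1d\Big).$$
This number is positive because $\epsilon<1/(d-1)$. Theorem 4.1 now gives the lower bounds. $\square$

For the hard instances, $\max_{x\in\Delta_n}x^TQx=\max_iQ_{ii}=1$. The lower bounds therefore also hold if the error in (2) is measured against the range of the objective. When $d$ is even, we have $2\sigma=d+2$. In that case even the best cone of the type used in [7] is, in the worst case, larger than the uniform cone by a factor of order $n$.

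### 4.1 Relations to Previous Results

The convergence proofs for simplicial partitioning that we know of rely on the simplices becoming small [7, 19]. Dickinson [11] studies when refinement rules ensure this. Theorems 2.1 and 2.2 use no such condition, and they give polynomial size at fixed accuracy.

In low dimension, subdivision can be far more efficient than raising the degree. Boudaoud, Caruso, and Roy [5] prove this for univariate polynomials. Corollary 4.1 shows that the advantage disappears in the worst case when the accuracy is fixed and the dimension grows.

Lower bounds for extended formulations [6, 16], including the recent exponential bounds [15, 18], concern one feasible region that must serve many objectives. They do not apply to an approximation built for a single matrix. Some restriction on such an approximation is unavoidable, since the ray spanned by a copositive matrix is itself a polyhedral subcone of $\mathcal C$. Our restriction is that validity comes from a cover, as in (5) or (6).

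Several ingredients have predecessors. Random splitting, used in Theorem 2.1, appears in dimension-free Tverberg theorems [1]. Adding two integer vectors with a negative inner product is the edge reduction of von Höhne [14] for integral unit forms. For $s=1$ and complete $H$, Theorem 3.1 is a qualitative form of the theorem of Erdős and Rogers [12]. Our application needs sets of size $s>1$ with no loss in the clique number.

### 4.2 Edge Splitting and the Stable Set Problem

For the instances (10), the number of splits needed for a positive bound can be computed exactly.

**Theorem 4.2** *Let $G$ be any graph and let $Q=I+A_G$. The least number of edge splits, at arbitrary points, after which $\mu_l(\mathcal T,2)>0$ equals the number of stable sets of $G$ with at least two vertices. The mediant rule attains this number.*

*Proof.* Fix a stable set $S$ with $|S|\ge2$. We maintain a subset $F$ of a cell such that the supports of its members partition $S$. Initially $F=\{e_i:i\in S\}$. If an edge $\{u,v\}\subseteq F$ is split at $w$, replace $u$ and $v$ by $w$. After any other split, $F$ still lies in a cell.

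Distinct members $u,v$ of $F$ satisfy $u^TQv=0$. Once $\mu_l(\mathcal T,2)>0$, the set $F$ must therefore consist of one vertex with support $S$. So each such $S$ requires its own split.

Conversely, while $\mu_l(\mathcal T,2)=0$, the mediant rule chooses an edge with $u^TQv=0$. If $z(u)$ and $z(v)$ are incidence vectors of stable sets, then these sets are disjoint and their union is stable. By induction, every label created in this phase is the incidence vector of a stable set with at least two vertices. No label is repeated. $\square$

**Corollary 4.2** *For fixed $\epsilon\in(0,1)$ and $d=\lceil1/\epsilon\rceil$, the worst-case number of splits needed for $\mu_l(\mathcal T,2)$ to have accuracy $\epsilon$ is $\Theta(n^d)$. The mediant rule attains this order.*

*Proof.* Theorem 2.2 with $r=d-1$ gives the upper bound. For the lower bound, let $G$ be a disjoint union of $d$ cliques of nearly equal size. As in Corollary 4.1, accuracy $\epsilon$ requires a positive bound. The graph has at least $\lfloor n/d\rfloor^d$ stable sets of size $d$. $\square$

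### 4.3 General Disjunctions

A branch-and-bound method may describe its regions by linear inequalities and never list their vertices. The natural cost is then the number of regions. Suppose that the certificate on each region is a positive semidefinite form plus a nonnegative combination of pairwise products of valid linear inequalities. Then the vertex sets of the regions satisfy (6). The next theorem shows that, for small fixed $\epsilon$, the worst-case number of cells is $n^{\Theta(1/\epsilon)}$. Here we do not determine the constant in the exponent.

**Theorem 4.3** *(i) For every $Q\in\mathcal S$ and $r\ge0$, some cover with at most $n^{r+2}$ cells satisfies $\mu_l(\mathcal P,2)\ge\mu_l^r$.*

*(ii) For every integer $k\ge1$, there is $c>0$ such that the following holds for all large $n$. For some $Q\in\mathcal S$, every cover on which the semidefinite test gives accuracy $1/(50k)$ has at least $cn^{k/200}$ cells.*

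*Proof.* (i) We use the method of conditional expectations. Fix a sequence $(i_1,\dots,i_{r+2})$. With $r+2$ arguments in each term, put
$$\ell_{j,i}(x):=\beta_Q(e_{i_1},\dots,e_{i_{j-1}},e_i,x,\dots,x)-\beta_Q(e_{i_1},\dots,e_{i_j},x,\dots,x).$$
The quadratic terms cancel, so $\ell_{j,i}$ agrees with a linear form on $\Delta_n$. Associate with the sequence the polytope in $\Delta_n$ on which all $\ell_{j,i}$ are nonnegative. These polytopes cover $\Delta_n$, since for a given $x$ each $i_j$ can be chosen in turn as a minimizer. Telescoping gives
$$x^TQx-\beta_Q(e_{i_1},\dots,e_{i_{r+2}})=\sum_{j,i}x_i\,\ell_{j,i}(x)\qquad(x\in\Delta_n).$$
By polarization, $u^TQv\ge\beta_Q(e_{i_1},\dots,e_{i_{r+2}})\ge\mu_l^r$ for all $u,v$ in the polytope.

(ii) Choose an Alon graph $Y$ on $m$ vertices, with $n/(64k)\le m\le n/k$. Take $k$ copies of $Y$, join different copies completely, and add isolated vertices to reach order $n$. Let $G$ be the complement and let $Q=I+A_G$. Then $\mu^*=1/(2k)$, and a bound of the stated accuracy is at least $0.48/k$.

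For $a\in Y^k$, let $x_a$ put mass $1/k$ on the vertex $a_t$ of the $t$th copy, for each $t$. Then
$$x_a^TQx_{a'}=k^{-2}\,\big|\{t:a_ta'_t\text{ is not an edge of }Y\}\big|.\tag{14}$$
If the cover has $N$ cells, the hull of one cell contains $x_a$ for a family of at least $m^k/N$ sequences $a$.

For $t=k,k-1,\dots,1$, prune this family as follows. Call a prefix of length $t-1$ *rich* if it is followed by at least $m^{0.9}$ different symbols in the current family. Keep either the sequences with a rich prefix of that length or the other sequences, whichever are more numerous. Call level $t$ rich or poor accordingly. Later steps do not change the continuations of a surviving prefix. If there are $b$ poor levels, counting the final family gives
$$2^{-k}m^k/N\le m^{k-0.1b}.\tag{15}$$

Build five sequences of the final family one symbol at a time, using Lemma 3.1 at each rich level. Let $v_1,\dots,v_5$ be the corresponding points. By (14), we have $v_i^TQv_i=1/k$, and $v_i^TQv_j\le b/k^2$ along the edges of a pentagon.

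The matrix $Z:=(A_{C_5}+1.62I)/18.1$ lies in $\mathcal S^+\cap\mathcal N$, and its entries sum to one. Condition (6) is inherited by points in the hull of a cell. Hence
$$\frac{0.48}k\le\sum_{i,j}Z_{ij}v_i^TQv_j\le\frac{0.45}k+\frac{0.56\,b}{k^2}.$$
Thus $b\ge k/20$, and (15) gives $N\ge2^{-k}m^{k/200}$. $\square$

### 4.4 Forms of Higher Degree

Let $F$ be a symmetric $p$-linear form, where $p\ge2$. Let $f^*$ be the minimum of $F(x,\dots,x)$ on $\Delta_n$, and let $F_{\max}$ be the largest value of $F(e_{i_1},\dots,e_{i_p})$. For $q\ge p$, replace (4) by the average of $F(u_{i_1},\dots,u_{i_p})$ over distinct indices $i_1,\dots,i_p\le q$. On a simplex, these averages are the Bernstein coefficients of degree $q$. Their minimum over a cover is a lower bound on $f^*$, and size is defined as before.

For $d\ge p$, put $w:=d(d-1)\cdots(d-p+1)/d^p$. The single cell $\{e_1,\dots,e_n\}$ with degree $d$ has size $O(n^d)$ and error at most $(1/w-1)(F_{\max}-f^*)$; see de Klerk, Laurent, and Parrilo [8]. Indeed, evaluating the form at the mean of $d$ unit vectors shows that every coefficient $\beta$ satisfies $f^*\le w\beta+(1-w)F_{\max}$.

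**Corollary 4.3** *Fix $d\ge p\ge2$ and $0<\epsilon<1/w-1$. For all large $n$, there is a form of degree $p$ for which every cover and choice of degrees with error at most $\epsilon(F_{\max}-f^*)$ has size $\Omega(n^{d+1})$.*

*Proof.* Let $\delta:=(1-w-\epsilon w)/p>0$, and take the graph $G$ from the proof of Theorem 4.1. Set $F(e_{i_1},\dots,e_{i_p})=0$ if the indices are distinct and form a stable set. Set it equal to $1$ otherwise.

On $\Delta_n$, the function $1-F(x,\dots,x)$ equals $p!\sum_S\prod_{i\in S}x_i$, where $S$ runs over the stable sets of size $p$. It is affine in the direction $e_i-e_j$ for every edge $ij$ of $G$. Hence some maximizer has stable support, and Maclaurin's inequality shows that the maximum is $w$. So $f^*=1-w$, and the required lower bound is at least $p\delta$.

If $u_1,\dots,u_q$ have pairwise completely joined cores, then their coefficient is at most $p\delta/4$. With this estimate in place of (13), the proof of Theorem 4.1(i) applies without further change. $\square$

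## 5 Concluding Remarks

The error bound $1/(r+1)$ of [4, 20] was proved for one uniform hierarchy. For fixed $r$, we have shown that no approximation of the form (5) with $o(n^{r+3})$ inequalities guarantees a smaller constant, even if it is designed for the instance. Adaptivity does bring two provable gains. The mediant rule matches every level of the uniform hierarchy with a number of splits bounded by a count of violated inequalities. Regular triangulations need only about the square root of the number of vertices that edge splitting needs in the worst case.

The lower bounds are worst-case and asymptotic, and the constant $L(d,\delta)$ in Theorem 4.1 is of tower type. They are consistent with the good performance on random instances reported in [7]. They count the listed inequalities, whether or not some are redundant, and they do not cover methods that discard points through optimality conditions. It remains open whether the constants can be made moderate, and what the exact exponent is for the number of cells in Theorem 4.3.
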